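# Residual Normalization for Multiple Kernel Learning: $\ell_1$ Matches Every Symmetric Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for multiple kernel learning (MKL) tend to favor the sparse $\ell_1$-norm, while experiments often favor non-sparse norms. We determine how large the advantage of one norm over another can be, and we show that rescaling the kernels removes the disadvantage of $\ell_1$. The rescaling uses no labels and is computed from the kernel matrices in polynomial time. For jointly Gaussian features with arbitrary covariance, rescaled $\ell_1$-norm MKL comes within $\varepsilon$ of the risk of *every* permutation-invariant convex regularizer, using $\varepsilon^{-2}\,\mathrm{polylog}$ times as many examples. No sparsity, incoherence or eigenvalue decay is assumed, and a fixed-design version holds for arbitrary kernels. Under the usual trace normalization, by contrast, every norm is polynomially suboptimal, and we find the exact exponents. With $M$ kernels the unavoidable factor is $M^{1/2}$, attained by $\ell_2$-norm MKL. With $M$ scalar features it is $M^{1/3}$, whereas the lasso loses $M^{1/2}$.

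## 1 Introduction

A learning problem rarely comes with a single natural kernel. Multiple kernel learning (Lanckriet et al., 2004) fits a predictor together with a mixture $\sum_m\theta_mk_m$ of $M$ candidates. Its original form constrains $\|\theta\|_1$ and amounts to a group lasso. Kloft, Brefeld, Sonnenburg and Zien (2010) allowed an arbitrary norm on $\theta$, and found that an intermediate $\ell_p$-norm can predict better than both $\ell_1$ and the unweighted sum ($p=\infty$).

Their theory pointed the other way: even for a dense target, their bounds are no worse at $p=1$ than at any other $p$. This agrees with the "bet on sparsity" of Hastie et al. (2009), according to which little is lost by always using $\ell_1$. Kloft et al. doubted that conclusion. They asked what decides the best $p$, and suspected the correlations of the kernels with one another and with the target.

Sharper bounds have since been obtained by restricting those correlations. Kloft and Blanchard (2011) treat uncorrelated kernels. Suzuki (2011) assumes incoherence; his bounds favor $\ell_1$ when the kernels are equally complex and can favor dense norms otherwise. Comparing upper bounds, however, does not compare estimators on a given problem. For scalar features some such comparisons are known. Ridge regression can need $M/\log M$ times as many examples as the lasso (Ng, 2004), and it can improve on the lasso for weak signals (Shen and Xiu, 2026). Sabato et al. (2013) characterize the distribution-specific sample complexity of Euclidean regularization. To our knowledge, the largest possible loss of $\ell_1$ under general correlations has not been determined.

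The scaling of the kernels has also received attention. Cortes et al. (2013) replace the trace of each kernel by a tail sum of its own eigenvalues. Fan et al. (2020) remove latent factors before selecting variables. Kelner et al. (2024) compute a rescaling under which the lasso recovers sparse targets despite a few latent factors. These are the closest precursors of our method. None of them gives a guarantee against other regularizers for all covariances and all targets.

### 1.1 Outline of the Results

Our main result, Theorem 8, says that the bet on sparsity is safe once each kernel is divided by a suitable *residual* trace: the part of its trace that remains after a subspace shared by all kernels is removed. A single $\ell_1$-constrained program then competes with all $\ell_p$-norms, all block norms, elastic nets, sorted $\ell_1$-penalties and every other symmetric convex penalty. The competitor may choose its penalty after seeing the data. The theorem covers the hinge and logistic losses with arbitrary labels, as well as least squares. Theorem 9 is a counterpart for arbitrary kernels on a fixed design.

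Theorems 4 and 5 show that the advantage of non-sparse norms is real under the usual normalization. The table gives the exponent of $M$ in the worst-case ratio between the sample complexity of a method and that of the best $\ell_p$-norm. The accuracy is constant and logarithmic factors are ignored.

| Method | Kernels of any rank | Scalar features |
|---|---|---|
| $p=1$ (lasso) | $1$ | $1/2$ |
| $p=\infty$ (ridge) | $1$ | $1$ |
| Best fixed $p$ | $1/2$, at $p=2$ | $(3-\sqrt5)/2$, at $p=(1+\sqrt5)/2$ |
| Best fixed norm | $1/2$ | $1/3$ |
| $p=1$, residual normalization | $0$ | $0$ |

Section 2 characterizes the sample complexity of a norm. Section 3 compares norms under the usual normalization. Section 4 introduces the new normalization and proves the main result, and Section 5 concludes.

## 2 Multiple Kernel Learning – A Sample Complexity View

In this section we express the number of examples that a norm needs through the target and the joint geometry of the kernels.

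### 2.1 Preliminaries

Throughout, $M\ge16$. The symbols $c,C,\lesssim,\gtrsim$ involve only absolute constants, $g$ is a standard Gaussian vector, and $\Pi_V$ is the orthogonal projection onto $V$.

**Features.** Except in Section 4.3, the feature vectors are jointly Gaussian:
$$\psi_m(X)=A_m^\top z,\qquad z\sim N(0,I_D),\qquad A_m\in\mathbb R^{D\times D_m}.$$
The matrices and dimensions are arbitrary, and no bound depends on the dimensions. We speak of *scalar features* if all $D_m=1$. A problem is *trace-normalized* if all $\|A_m\|_F=1$. This is the population form of the multiplicative normalization of Kloft et al. (2010).

A weight vector $w=(w_1,\dots,w_M)$ predicts $\langle z,f_w\rangle$, where $f_w=\sum_mA_mw_m$. The Euclidean norm $\|f_w\|$ is thus the $L_2$-norm of the predictor. We write $\|f\|_n$ for its root mean square on a sample, and $|w|=(\|w_m\|)_{m=1}^M$.

**Risk.** The risk $\mathcal L(f)$, with empirical version $\hat{\mathcal L}(f)$, is one of the following.

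- The expectation of a convex loss that is $1$-Lipschitz in the prediction. The labels are arbitrary, subject to $\mathcal L(0)$ being finite.
- The root mean squared error in the *regression model* $Y=\langle z,f^*\rangle+\sigma\xi$. Here $\xi\sim N(0,1)$ is independent of $z$, $f^*=f_{w^*}$ for some $w^*$, and $\|f^*\|^2+\sigma^2\le1$.

**Norms.** Eliminating $\theta$ from MKL with the constraint $\|\theta\|\le1$ leaves the penalty $\Omega(|w|)^2$, where
$$\Omega(u)^2=\inf\Big\{\sum_m u_m^2/\theta_m:\ \theta\ge0,\ \|\theta\|\le1\Big\}.$$
For the $\ell_p$-norm this gives $\Omega=\|\cdot\|_q$ with $q=2p/(p+1)$ (Micchelli and Pontil, 2005). More generally, a *norm* will mean any norm $\Omega$ on $\mathbb R^M$ that is invariant under sign changes. Such a norm and its dual $\Omega^*$ are monotone on $\mathbb R_+^M$. We abbreviate $\Omega(|w|)$ to $\Omega(w)$.

**Gaussian tools.** Let $\mathcal G(F)=\mathbb E\sup_{f\in F}\langle g,f\rangle$, and let $Z$ be a standard Gaussian matrix with $n$ rows. We use three standard facts (Gordon, 1988; Vershynin, 2018).

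**(F1)** A $1$-Lipschitz function of $g$ has variance at most $1$. It exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. In particular:

- $\mathbb E\max_{m\le M}\|Q_mg\|^2/\|Q_m\|_F^2\lesssim\log M$ for any matrices $Q_m$, with $0/0=0$;
- $\|ZQ\|_F\le2\sqrt n\,\|Q\|_F$ with probability at least $1-e^{-n/2}$;
- $\mathcal G(\bigcup_{j\le J}F_j)\le\max_j\mathcal G(F_j)+\sqrt{2\log J}$ for subsets $F_j$ of the unit ball.

**(F2)** Let $F$ be a compact convex subset of the unit ball. With probability at least $1-2e^{-u^2/4}$, the set $ZF$ contains the centered ball of radius $\mathcal G(F)-\sqrt n-u$, provided that this number is positive. This is the Dvoretzky–Milman theorem in the form given by Gordon's min–max inequality.

**(F3)** Let $F=-F$ lie in the ball of radius $4$, let $b\ge1$, and put $\eta=C(\mathcal G(F)+1)/\sqrt n$. With probability at least $0.999$, we have $\big|\|f\|_n-\|f\|\big|\le\eta$ on $F$, and the values of $\hat{\mathcal L}-\mathcal L$ on $bF$ differ from one another by at most $b\eta$. For Lipschitz losses this follows from symmetrization, contraction and Markov's inequality. For the norms and the root mean squared error it is the matrix deviation inequality.

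### 2.2 Local Width in Dual Space

For a set $B$ of weight vectors and a subspace $V\subset\mathbb R^D$, define
$$h_B(g)=\sup\{\langle g,f_w\rangle:\ w\in B,\ \|f_w\|\le1\},\qquad W(B)=\mathbb E\,h_B(g),$$
$$\rho_m(V)=\|(I-\Pi_V)A_m\|_F .$$
We call $W(B)$ the *local width*. The number $\rho_m(V)^2$ is the trace of the $m$th kernel after $V$ has been removed. We first note that a matrix of small Frobenius norm can be replaced by a projection of small rank.

**Lemma 1.** *For every square matrix $H$ there is a subspace $V$ with $\dim V\le4\|H\|_F^2$ such that $\|(I-\Pi_V)x\|\le2\|(I-H)x\|$ for all $x$.*

**Proof.** Let $V$ be spanned by the right singular vectors of $I-H$ with singular values below $1/2$. The inequality is then immediate. Each of these vectors $x$ satisfies $\|Hx\|>1/2$, which bounds their number. ∎

The next proposition shows that removing a subspace is essentially the only way to bound a local width. Its proof uses trace duality with linear functions of $g$, an idea from the theory of $K$-convexity (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989).

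**Proposition 2.** *Let $B=\{w:\Omega(w)\le1\}$.*

*(a) For every $V$, $\;W(B)\le\sqrt{\dim V}+C\sqrt{\log M}\;\Omega^*(\rho(V))$.*

*(b) If $W(B)\le\omega$ with $\omega\ge1$, then some $V$ satisfies $\dim V\le8\omega^2$ and $\Omega^*(\rho(V))\lesssim\omega\sqrt{\log M}$.*

**Proof.** For (a), apply (F1) to
$$\langle g,f_w\rangle\le\|\Pi_Vg\|\,\|f_w\|+\sum_m\|A_m^\top(I-\Pi_V)g\|\,\|w_m\|.\tag{1}$$

For (b), homogeneity gives $\langle g,f_w\rangle\le h_B(g)\,(\Omega(w)+\|f_w\|)$ for all $w$. Moreover, $\mathbb Eh_B^2\le2\omega^2$ by (F1). Let $\mathcal Q$ be the set of tuples $Q=(Q_m)$ of $D_m\times D$ matrices with $\Omega((\|Q_m\|_F)_m)\le1$, and put $P_Q=\sum_mA_mQ_m$.

Insert $w_m=Q_mg$. Then $f_w=P_Qg$ and $\Omega(w)\le\max_m\|Q_mg\|/\|Q_m\|_F$. Taking expectations and using Cauchy–Schwarz gives
$$\operatorname{tr}P_Q\le\sqrt2\,\omega\,\big(C\sqrt{\log M}+\|P_Q\|_F\big).$$
It follows that
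$$\max_{Q\in\mathcal Q}\ \min_{\|H\|_F\le\sqrt2\omega}\operatorname{tr}\big((I-H)P_Q\big)\lesssim\omega\sqrt{\log M}.$$
The objective is affine in each argument and both sets are compact and convex, so we may exchange maximum and minimum. For fixed $H$ the maximum over $Q$ equals $\Omega^*\big((\|(I-H)A_m\|_F)_m\big)$. Applying Lemma 1 to the minimizing $H$ completes the proof. ∎

### 2.3 The Sample Complexity of a Norm

Consider the regression model. For $R\ge0$, let $\hat w_R$ minimize the empirical squared error subject to $\Omega(w)\le R$, with ties broken in favor of the smallest $\Omega(w)$. These points form the regularization path of MKL.

For $\varepsilon\in(0,1]$, let $n_\Omega(\varepsilon)$ be the least $n\ge1$ such that, with probability at least $1/2$, some $R$ gives $\|f_{\hat w_R}-f^*\|^2\le\varepsilon$. The regularization parameter is thus tuned by an oracle. Define
$$R_\Omega(\varepsilon)=\min\{\Omega(w):\|f_w-f^*\|^2\le\varepsilon\},\qquad B_\Omega(\varepsilon)=\{w:\Omega(w)\le R_\Omega(\varepsilon)\},$$
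$$d_\Omega(\varepsilon)=\min_V\big\{\dim V+R_\Omega(\varepsilon)^2\,\Omega^*(\rho(V))^2\big\}.$$
For $\ell_p$-norm MKL we use the subscript $p$.

**Theorem 3.** *With $W=W(B_\Omega(\varepsilon))$ and $\varepsilon\le1/2$,*
$$n_\Omega(\varepsilon)\gtrsim W^2,\qquad n_\Omega(2\varepsilon)\lesssim\frac{1+W^2}{\varepsilon^2}.$$
*Consequently, $n_\Omega(\varepsilon)\gtrsim d_\Omega(\varepsilon)/\log M$ and $n_\Omega(2\varepsilon)\lesssim\varepsilon^{-2}(1+d_\Omega(\varepsilon)\log M)$.*

**Proof.** The lower bound follows the shattering idea of Sabato et al. (2013). Suppose that $W\ge40\sqrt n$. The label vector $y$ has norm at most $10\sqrt n$ with probability at least $0.99$. By (F2) with $u=8\sqrt n$, with probability at least $0.98$ it is interpolated by some $w$ with $\Omega(w)\le R_\Omega(\varepsilon)/2$. Then every $\hat w_R$ has norm at most $R_\Omega(\varepsilon)/2$, so none of them is accurate.

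For the upper bound, let $\hat f$ be the estimate at $R=R_\Omega(\varepsilon)$, and let $f^\circ$ be a predictor attaining the minimum that defines $R_\Omega(\varepsilon)$. The set $F=\{f_w:w\in B_\Omega(\varepsilon),\ \|f_w\|\le4\}$ contains $f^\circ$ and has $\mathcal G(F)\le4W$. For $n\ge C(1+W^2)/\varepsilon^2$, with probability at least $0.99$, (F3) holds with $\eta\le\varepsilon/4$ and $\|y\|\le2\sqrt n$.

The fitted values are the projection of $y$ onto a convex set containing $0$, so $\|\hat f\|_n\le2$. If $\|\hat f\|>4$, then $4\hat f/\|\hat f\|\in F$ would violate (F3). Hence $\hat f\in F$ and $\mathcal L(\hat f)\le\mathcal L(f^\circ)+\varepsilon/4$. Squaring and using $\mathcal L(f^\circ)^2\le\sigma^2+\varepsilon\le2$ gives $\|\hat f-f^*\|^2\le2\varepsilon$.

The last two claims follow from Proposition 2. ∎

This makes the suspicion of Kloft et al. precise. The target enters only through $R_\Omega$, and the rest is decided by the residuals $\rho(V)$, which record what the kernels have in common.

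## 3 Comparison of the Norms

In this section we stay in the regression model and determine how much a wrong norm can cost.

### 3.1 $\ell_p$-Norm MKL

For $p,p'\in[1,\infty]$ and $x\ge1$, put $\Delta=|1/p-1/p'|$ and
$$\Gamma_{p,p'}(x)=\begin{cases}xM^{\Delta}&\text{for kernels of any rank},\\ \min\{M,\ xM^\Delta\}&\text{for scalar features and }p'\ge p,\\ \min\{M,\ (xM^\Delta)^{1/(1+\Delta)}\}&\text{for scalar features and }p'\le p.\end{cases}$$

**Theorem 4.** *The following holds in each of the two settings.*

*(a) On every problem, $\;n_{p'}(2\varepsilon)\lesssim\varepsilon^{-2}\,\Gamma_{p,p'}(n_p(\varepsilon))\log^2M$ for $\varepsilon\le1/2$.*

*(b) For all $p$, $x\ge1$ and $\sigma^2\le1/2$ there is a trace-normalized problem with*
$$n_p(\varepsilon)\lesssim\varepsilon^{-2}x\log^2M\ \text{ for all }\varepsilon,\qquad n_{p'}(1/16)\gtrsim\Gamma_{p,p'}(x)\ \text{ for all }p'.$$

**Proof.** Let $q,q'$ be the block exponents, and put $a=1-1/q$ and $a'=1-1/q'$. Then $a,a'\in[0,1/2]$, the dual exponents are $1/a$ and $1/a'$, and $a-a'=(1/p'-1/p)/2$. We use Stechkin's inequality: deleting the $N$ largest entries of a vector $v$ leaves a vector $v'$ with
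$$\|v'\|_{\beta}\le N^{1/\beta-1/\alpha}\|v\|_\alpha\qquad(\beta\ge\alpha).\tag{2}$$

(a) Comparing the two norms gives $B_{p'}(\varepsilon)\subset M^{\Delta/2}B_p(\varepsilon)$. Also $W(tB)\le tW(B)$ for $t\ge1$, and $W\le\sqrt M$ for scalar features. Theorem 3 therefore settles all cases except that of scalar features with $p'<p$ and $x:=n_p(\varepsilon)\le M$.

In that case, enlarge the subspace attaining $d_p(\varepsilon)$ by the $N$ features with the largest residuals. Their residuals vanish, and no other residual grows. By (2) and $R_{p'}\le M^{\Delta/2}R_p$,
$$d_{p'}(\varepsilon)\le N+(M/N)^\Delta\,d_p(\varepsilon).$$
Take $N=\lceil\Gamma_{p,p'}(x)\rceil$ and apply Theorem 3 twice.

(b) We begin with scalar features. Let $J=\lfloor(M-2)/4\rfloor$, and let $v,u_1,u_2,e_1,\dots,e_J$ be orthonormal. A *pair with direction $e$ and loading $\tau\le1$* consists of the two unit vectors $\tau e\pm\sqrt{1-\tau^2}\,v$. Equal weights on a pair cancel the common factor $v$. The features $A_m$ are:

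- for $i=1,2$, a group of $m_i/2$ pairs with direction $u_i$ and loading $x^{-1/2}m_i^{-a}$, where $m_1=2$ and $m_2=2J$;
- for each $j\le J$, one irrelevant pair with direction $e_j$ and loading $j^{-a}$;
- copies of $v$ in the remaining positions.

The target is $f^*=(u_1+u_2)/2$. Equal weights within each of the two groups represent it exactly, with $\ell_q$-norm at most $\sqrt x$. For $V=\operatorname{span}(v,u_1,u_2)$ we have $\|\rho(V)\|_{1/a}=(2\sum_{j\le J}1/j)^a\lesssim\sqrt{\log M}$. Hence $d_p\lesssim x\log M$ at every accuracy, which proves the first claim.

If $\|f_w-f^*\|\le1/4$, then $\langle f_w,u_i\rangle\ge1/4$ for $i=1,2$. Hölder's inequality gives $\|w\|_{q'}\ge\sqrt x\,m_i^{a-a'}/4$, so
$$R_{p'}(1/16)\ge R':=c\sqrt x\,\max\{1,M^{a-a'}\}.$$
For $N\le J$ and $t>0$, put the weight $tj^a\operatorname{sign}\langle g,e_j\rangle/2$ on both members of the $j$th irrelevant pair, for $j\le N$. Then
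$$\|w\|_{q'}\le tN^{1+a-a'},\qquad\|f_w\|=t\sqrt N,\qquad\mathbb E\langle g,f_w\rangle\gtrsim tN .$$
The largest admissible $t$ yields
$$W(B_{p'}(1/16))^2\gtrsim\min\{N,\ R'^2N^{2(a'-a)}\}.\tag{3}$$
Choose $N=J$ if $p'\ge p$, and $N=\min\{J,\lceil\Gamma_{p,p'}(x)\rceil\}$ otherwise. Theorem 3 gives the second claim.

For kernels of any rank, replace the $j$th irrelevant pair by the two matrices
$$\big[\,j^{-a}E_j/\sqrt d,\ \ \pm\sqrt{1-j^{-2a}}\,v\,\big],$$
where $E_j$ consists of $d$ new orthonormal columns. The traces and $\rho(V)$ are unchanged. In the weights, replace the sign by the unit vector $E_j^\top g/\|E_j^\top g\|$, placed on the first $d$ coordinates. Now $\|f_w\|=t\sqrt{N/d}$, while the other two estimates persist. For large $d$ the first term of the minimum in (3) therefore disappears. Choose $N=J$ if $p'\ge p$, and $N=1$ otherwise. ∎

Up to the factors in (a), the lasso thus needs at most $\sqrt{Mn}$ examples when ridge regression needs $n$, and it can need that many. On the problem built in (b), a given $p\in(1,\infty)$ beats $p'=1$ and $p'=\infty$ simultaneously by powers of $M$. In the scalar version all kernels have the same spectrum, so correlation alone is responsible.

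### 3.2 Arbitrary Norms

Define the *regret* of a norm as
$$\operatorname{Reg}(\Omega)=\sup\ \frac{n_\Omega(1/16)}{\min_pn_p(1/32)},$$
where the supremum runs over trace-normalized problems with $M$ kernels. By Theorem 4, the regret of $\ell_p$-norm MKL is, up to logarithms, $M^{\max\{1/p,\,1-1/p\}}$ for kernels of any rank and $M^{\max\{1/(p+1),\,1-1/p\}}$ for scalar features. This gives the first three rows of the table. The next theorem gives the fourth.

**Theorem 5.** *Every norm has regret $\gtrsim M^{1/2}/\log M$ for kernels of any rank, and regret $\gtrsim M^{1/3}/\log M$ for scalar features. Up to logarithms, the first bound is attained by $p=2$ and the second by*
$$\Omega_\flat(u)=\min_{u=u'+u''}\ \|u'\|_1+M^{1/3}\|u''\|_2 .$$

The norm $\Omega_\flat$ is a homogeneous form of the lava penalty of Chernozhukov et al. (2017).

**Proof.** Scale $\Omega$ so that its largest value on the coordinate vectors is $1$, attained at $e_1$, say. Then $\Omega\le\|\cdot\|_1$. Put
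$$\mu=\max\{\|u\|_1:\ \Omega(u)\le1,\ \|u\|_2\le1\}\ge1 .$$

*A sparse problem.* Take the features $A_m=e_m$ and $f^*=e_1/2$. Then $n_1(1/32)\lesssim\log M$. On the other hand, $R_\Omega(1/16)\ge1/4$, and matching the signs of $g$ shows that $W\gtrsim\mu$. Thus $n_\Omega(1/16)\gtrsim\mu^2$, and we may assume $\mu^2\le M/8$.

*A correlated problem.* By duality, $\mu=\Omega^*(\mathbf 1-\zeta)+\|\zeta\|_2$ for some vector $\zeta$. At most $4\mu^2\le M/2$ entries of $\zeta$ exceed $1/2$ in absolute value. Hence there is a set $S$ of even size between $M/4$ and $M/2$ with $\Omega^*(\mathbf 1_S)\le2\mu$.

Fill $S$ with pairs of direction $u_1$ and loading $\sqrt{N/M}$. Fill $N$ other positions with new orthonormal features, and the rest with copies of $v$. Let $f^*=u_1/2$. Then $R_\infty\le N^{-1/2}$, so $V=\operatorname{span}(v,u_1)$ gives $d_\infty\le3$ and $n_\infty(1/32)\lesssim\log M$.

Any $w$ with $\|f_w-f^*\|\le1/4$ satisfies $\sqrt{N/M}\cdot2\mu\,\Omega(w)\ge1/4$. So $B_\Omega(1/16)$ contains the $\ell_1$-ball of radius $R'=\sqrt{M/N}/(8\mu)$. Spreading the weight over the $N$ irrelevant features gives $W^2\gtrsim\min\{N,R'^2\}$. With $N=\lceil\sqrt M/\mu\rceil$ we obtain $n_\Omega(1/16)\gtrsim\sqrt M/\mu$. The scalar bound follows because $\max\{\mu^2,\sqrt M/\mu\}\ge M^{1/3}$.

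For kernels of any rank, take $N=1$ and let the irrelevant kernel be $E/\sqrt M$, where $E$ has $M$ new orthonormal columns. Then $W^2\gtrsim R'^2\gtrsim M/\mu^2$, and $\max\{\mu^2,M/\mu^2\}\ge\sqrt M$.

*Attainment.* The case $p=2$ is Theorem 4(a). For $\Omega_\flat$, fix $p$ and let $a=1-1/q$. Splitting off the $\lceil M^{2/3}\rceil$ largest entries and using (2) gives $\Omega_\flat\lesssim M^{2a/3}\|\cdot\|_q$. Enlarge the subspace $V$ attaining $d_p$ by the $\lceil M^{1/3}\rceil$ features with the largest residuals. The new residuals $\rho'$ satisfy
$$\Omega_\flat^*(\rho')=\max\{\|\rho'\|_\infty,\ M^{-1/3}\|\rho'\|_2\}\le\max\{M^{-a/3},M^{1/6-a}\}\,\|\rho(V)\|_{1/a}.$$
For $a\in[0,1/2]$, the last maximum times $M^{2a/3}$ is at most $M^{1/6}$. Hence $d_{\Omega_\flat}\lesssim M^{1/3}(1+d_p)$, and Theorem 3 completes the proof. ∎

## 4 Normalization Strategy

By Theorem 5, no fixed norm suits all problems. We now keep the $\ell_1$-norm and let the scaling of the kernels depend on the inputs.

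### 4.1 Residual Normalization

Let $\mathcal S$ be the set of powers of two in $[1,M]$. For $u\in\mathbb R_+^M$, let $u_{(s)}$ be its $s$th largest entry and $T_s(u)$ the sum of its $s$ largest entries.

> **Algorithm 1** (residual normalization).
>
> **Input:** kernel matrices $K_1,\dots,K_M\in\mathbb R^{n\times n}$ and a number $\kappa\ge0$.
>
> 1. Write $r_m(H)=\big(\tfrac1n\operatorname{tr}[(I-H)K_m(I-H)^\top]\big)^{1/2}$.
> 2. For each $s\in\mathcal S$, find $H_s$ minimizing $T_s(r(H))$ subject to $\|H\|_F^2\le\kappa$.
> 3. **Output** $r_m=\min_{s\in\mathcal S}r_m(H_s)$.

Step 2 consists of $O(\log M)$ second-order cone programs of polynomial size. Running $\ell_1$-norm MKL on the kernels $k_m/r_m^2$ means penalizing
$$\|w\|_r=\sum_mr_m\|w_m\|,$$
where a kernel with $r_m=0$ is not penalized. For $\kappa=0$ we recover trace normalization.

Write $K_m/n=\hat A_m\hat A_m^\top$, and put $\hat\rho_m(U)=\|(I-\Pi_U)\hat A_m\|_F$ for subspaces $U\subset\mathbb R^n$.

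**Lemma 6.** *(a) There is a subspace $U$ with $\dim U\le4\kappa|\mathcal S|$ and $\hat\rho_m(U)\le2r_m$ for all $m$.*

*(b) For all $s\in\mathcal S$ and all $U'$ with $\dim U'\le\kappa$, we have $T_s(r)\le T_s(\hat\rho(U'))$.*

**Proof.** For (a), add up the subspaces that Lemma 1 assigns to the matrices $H_s$. For (b), note that $\Pi_{U'}$ is feasible in Step 2. ∎

A *symmetric convex penalty* is a convex function $\varphi:\mathbb R^M\to[0,\infty)$ that is invariant under permutations and sign changes and vanishes exactly at $0$. As is customary for symmetric norms (see, e.g., Andoni et al., 2017), we reduce such penalties to logarithmically many levels. Let
$$B^s=\Big\{w:\ \max_m\|w_m\|\le1,\ \ \sum_m\|w_m\|\le s\Big\}.$$
For $w\in B^s$, the vector $|w|$ is a convex combination of $0$–$1$ vectors with at most $s$ ones. Each of these, multiplied by $u_{(s)}$, lies below a permutation of $u$. Convexity and monotonicity therefore give
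$$\varphi(|w|)\le\varphi(u)\qquad\text{for all }u\in\mathbb R_+^M\text{ and }w\in u_{(s)}B^s.\tag{4}$$

Given $\omega\ge1$, define the thresholds
$$t_s=\sup\{t\ge0:\ W(tB^s)\le\omega\}\in(0,\infty].$$
By continuity, $W(t_sB^s)=\omega$ whenever $t_s$ is finite.

**Lemma 7.** *There are subspaces $V_s\subset\mathbb R^D$, $s\in\mathcal S$, of dimension at most $8\omega^2$ with the following property. If $r,u\in\mathbb R_+^M$ satisfy $T_s(r)\le2T_s(\rho(V_s))$ and $u_{(s)}\le t_s$ for all $s\in\mathcal S$, then $\langle r,u\rangle\lesssim\omega\log^{3/2}M$.*

**Proof.** The set $B^s$ is the unit ball of a norm whose dual is $T_s$. If $t_s<\infty$, Proposition 2(b) gives $V_s$ with $t_sT_s(\rho(V_s))\lesssim\omega\sqrt{\log M}$.

If $t_s=\infty$, let $V_s$ be the space of all $f_w$. Then $\rho(V_s)=0$. Also $\mathbb E\|\Pi_{V_s}g\|\le\omega$, so $\dim V_s\le2\omega^2$.

Group the indices whose rank in $u$ lies in $[s,2s)$. This gives $\langle r,u\rangle\le\sum_{s\in\mathcal S}u_{(s)}T_s(r)$, and each term is $\lesssim\omega\sqrt{\log M}$. ∎

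### 4.2 Gaussian Features—a Random Design Scenario

A *symmetric convex estimate* on a sample is any minimizer $\hat w$ of
$$\Psi(\text{fitted values of }w)+\varphi(|w|),$$
where $\Psi$ is an arbitrary real function and $\varphi$ is a symmetric convex penalty. Both may depend on the data and on the underlying distribution. We call the estimate *$b$-bounded* if the root mean square of its predictions is at most $b$, both on its own sample and in the population.

Fix $n\ge\log M$, $b\ge1$ and $\varepsilon\in(0,1]$. Our estimator takes a sample of size $n'$, runs Algorithm 1 on it with $\kappa=800n$, and returns
$$\tilde w\in\arg\min\big\{\hat{\mathcal L}(f_w):\ \|w\|_r\le bR,\ \ \|f_w\|_{n'}\le2b\big\},\qquad R=C_0\sqrt n\,\log^{3/2}M.\tag{N}$$
Here $C_0$ is a sufficiently large absolute constant. For least squares the second constraint is inactive whenever the labels have root mean square at most $2$, and (N) is then plain $\ell_1$-norm MKL on the rescaled kernels.

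**Theorem 8.** *Suppose that $n'\ge C(b/\varepsilon)^2\,n\log^4(Mn')$. For all $A_1,\dots,A_M$ and each risk $\mathcal L$ of Section 2.1, there is a deterministic number $\mathcal L^\circ$ with the following properties.*

*(a) With probability at least $0.99$ over a sample of size at most $n$, every $b$-bounded symmetric convex estimate satisfies $\mathcal L(f_{\hat w})\ge\mathcal L^\circ$.*

*(b) With probability at least $0.99$, $\;\mathcal L(f_{\tilde w})\le\mathcal L^\circ+\varepsilon$.*

**Proof.** Take $\omega=10\sqrt n$, so that $\kappa=8\omega^2$. Define
$$\mathcal C=\{w:\ \|f_w\|\le b,\ \ |w|_{(s)}\le bt_s\text{ for all }s\in\mathcal S\},\qquad\mathcal L^\circ=\inf_{w\in\mathcal C}\mathcal L(f_w).$$

*Step 1: all competitors lie in $\mathcal C$.* Apply (F2) with $u=8\sqrt n$ to the set $\{f_w:w\in t_sB^s,\ \|f_w\|\le1\}$, for each $s$ with $t_s<\infty$. With probability at least $1-2|\mathcal S|e^{-16n}\ge0.99$, for each such $s$, every vector of root mean square at most $b$ is the vector of fitted values of some $w\in bt_sB^s$.

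Let $\hat w$ be a $b$-bounded estimate, and suppose that $\tau:=bt_s/|\hat w|_{(s)}<1$ for some $s$. Choose $w\in bt_sB^s$ with the same fitted values as $\hat w$. By (4),
$$\varphi(|w|)\le\varphi(\tau|\hat w|)\le\tau\varphi(|\hat w|)<\varphi(|\hat w|).$$
This contradicts the optimality of $\hat w$, and proves (a).

*Step 2: $\mathcal C$ lies in the rescaled $\ell_1$-ball.* Let $Z$ be the $n'\times D$ matrix of our own sample, so that $\hat A_m=ZA_m/\sqrt{n'}$. By (F1), with probability at least $0.999$,
$$\hat\rho_m(ZV_s)\le\|Z(I-\Pi_{V_s})A_m\|_F/\sqrt{n'}\le2\rho_m(V_s)\qquad\text{for all }m,s.$$
Lemma 6(b) gives $T_s(r)\le2T_s(\rho(V_s))$. By Lemma 7, $\|w\|_r\le bR$ for all $w\in\mathcal C$.

*Step 3: the weights $r$ dominate population residuals.* The difficulty is that $r$ depends on the sample. Let $U$ be as in Lemma 6(a), and put $h=4\kappa|\mathcal S|\lesssim n\log M$.

For the analysis only, draw independent standard Gaussian vectors $\gamma_{ml}\in\mathbb R^{D_m}$ for $m\le M$ and $l\le n'$. Put $a_{ml}=A_m\gamma_{ml}$ and $x_{ml}=Za_{ml}/\sqrt{n'}$. For a set $S$ of index pairs, let $V^S=\operatorname{span}\{a_j:j\in S\}$. With probability at least $0.999$, the following three statements hold.

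1. For all $m$, $\;\sum_l\operatorname{dist}(x_{ml},U)^2\le4n'\hat\rho_m(U)^2$.
2. For all $m$ and all $|S|\le2h$, $\;\sum_l\operatorname{dist}(a_{ml},V^S)^2\ge cn'\rho_m(V^S)^2$.
3. For all $|S|\le2h+1$ and all $f\in V^S$, $\;\|f\|\le2\|f\|_{n'}$.

The first is (F1), conditionally on $Z$. For the second, fix $m$ and $S$ and condition on the draws indexed by $S$. At least $n'/2$ independent terms remain. By the Paley–Zygmund inequality, each is at least $\rho_m(V^S)^2/2$ with probability at least $1/12$. The failure probability is therefore at most $e^{-cn'}$.

For the third, condition on the $\gamma_{ml}$. A standard Gaussian matrix with $n'$ rows and at most $n'/16$ columns has least singular value at least $\sqrt{n'}/2$, except with probability $e^{-n'/32}$. The union bounds involve at most $M(Mn'+1)^{2h+1}$ events, which the assumption on $n'$ allows.

By Proposition 10 in Appendix A, there is a set $S$ with $|S|\le2h$ such that
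$$\operatorname{dist}(x_j,\operatorname{span}\{x_i:i\in S\})\le2\operatorname{dist}(x_j,U)\qquad\text{for all }j.$$
Statement 3 turns this into $\operatorname{dist}(a_j,V^S)\le4\operatorname{dist}(x_j,U)$. Summing the squares over $l$ and using statements 1 and 2, we obtain
$$\rho_m(V^S)\le C_1r_m\qquad\text{for all }m.\tag{5}$$

*Step 4: uniform convergence.* Consider
$$F=\bigcup_{|S|\le2h}\Big\{f_w:\ \sum_m\rho_m(V^S)\|w_m\|\le C_1R,\ \ \|f_w\|\le4\Big\}.$$
This set is independent of the sample. By (1) and (F1),
$$\mathcal G(F)\lesssim\sqrt h+R\sqrt{\log M}+\sqrt{h\log(Mn')}\lesssim\sqrt n\,\log^2(Mn').$$
So (F3) holds with $\eta\le\varepsilon/b\le1$.

Let $w$ be feasible in (N). If $\|f_w\|>4b$, then $4f_w/\|f_w\|$ lies in $F$ by (5) and has empirical norm below $2$, contradicting (F3). Hence $f_w\in bF$.

Conversely, let $w\in\mathcal C$. Then $f_w\in bF$ by Step 2 and (5). So $\|f_w\|_{n'}\le2b$, and $w$ is feasible in (N). It follows that $\hat{\mathcal L}(f_{\tilde w})\le\hat{\mathcal L}(f_w)$, and (F3) gives $\mathcal L(f_{\tilde w})\le\mathcal L(f_w)+\varepsilon$. ∎

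Step 1 uses only that $\hat w$ has the least penalty among the weights with its fitted values. It therefore applies to all path points of Section 2.3. Those with squared error at most $1$ are $10$-bounded with probability at least $0.99$. Put $n=\max\{\lceil\log M\rceil,\ \inf_\Omega n_\Omega(\varepsilon)\}$, the infimum being over all permutation-invariant norms. Theorem 8 then shows that (N) reaches squared error $2\varepsilon$ from
$$O\big(\varepsilon^{-2}\,n\log^4(Mn/\varepsilon)\big)$$
examples. This is the last row of the table.

### 4.3 Arbitrary Kernels—a Fixed Design Scenario

We now drop all assumptions on the features. Let $K_1,\dots,K_M$ be any positive semi-definite $n\times n$ matrices. We use the previous notation with $D=n$ and $A_m=\hat A_m$, so that $\|f_w\|$ is the root mean square of the fitted values. After division by $\sqrt n$, the labels are
$$y=f^*+\nu g,\qquad\nu=\sigma/\sqrt n>0,\qquad\|f^*\|^2+\sigma^2\le1,$$
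and $f^*\in\mathbb R^n$ is otherwise arbitrary.

Fix $\delta$ with $\nu\sqrt{\log M}\le\delta\le1$. For sufficiently large absolute constants $C_2,C_3$, put $\omega=C_2\delta/\nu$ and $\lambda=C_3\nu\sqrt{\log M}$. Run Algorithm 1 with $\kappa=8\omega^2$, and let $\tilde w$ minimize $\frac12\|y-f_w\|^2+\lambda\|w\|_r$.

**Theorem 9.** *With probability at least $0.99$, both of the following hold.*

*(a) For every permutation-invariant norm $\Omega$ with $\nu\,\mathbb E\sup\{\langle g,f_w\rangle:\Omega(w)\le1,\ \|f_w\|\le\delta\}\le\delta^2$,*
$$\|f_{\tilde w}-f^*\|^2\lesssim\min_{\Omega(w)\le1}\|f_w-f^*\|^2+\delta^2\log^2M.$$

*(b) If, for some symmetric convex penalty $\varphi$, a minimizer $\hat w$ of $\frac12\|y-f_w\|^2+\varphi(|w|)$ has $\|f_{\hat w}-f^*\|\le\delta$, then*
$$\|f_{\tilde w}-f^*\|^2\lesssim\delta\log^2M.$$

Part (a) matches the fast rate that local Gaussian complexity gives for any symmetric norm. Part (b) needs only that some competitor actually succeeds.

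**Proof.** Let $U$ be as in Lemma 6(a). By (F1) and Markov's inequality, with probability at least $0.99$ we have
$$\nu^2\|\Pi_Ug\|^2\lesssim\delta^2\log M,\qquad\nu\|A_m^\top(I-\Pi_U)g\|\le\lambda r_m\ \text{ for all }m,$$
$$\langle g,f^*\rangle\lesssim1,\qquad\nu\|g\|\lesssim1,\qquad h_{t_sB^s}(g)\ge\omega/2\ \text{ whenever }t_s<\infty .$$
Compare the objective at $\tilde w$ and at an arbitrary $w$, and apply (1) to $\tilde w-w$ with $V=U$. This gives
$$\tfrac12\|f_{\tilde w}-f^*\|^2\le\tfrac12\|f_w-f^*\|^2+\nu\|\Pi_Ug\|\,\|f_{\tilde w}-f_w\|+2\lambda\|w\|_r .$$
Suppose that $|w|_{(s)}\le\beta t_s$ for all $s\in\mathcal S$. Lemmas 6(b) and 7 give $\lambda\|w\|_r\lesssim\beta\delta\log^2M$, and hence
$$\|f_{\tilde w}-f^*\|^2\lesssim\|f_w-f^*\|^2+\delta^2\log M+\beta\delta\log^2M.\tag{6}$$

(a) The hypothesis says that the ball $\{\Omega\le1/\delta\}$ has local width at most $\delta/\nu\le\omega$. If $\Omega(w)\le1$, this ball contains $\delta^{-1}|w|_{(s)}B^s$ by (4). So (6) applies with $\beta=\delta$.

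(b) Put $e=f_{\hat w}-f^*$. The estimate $\hat w$ minimizes the residual over the convex set $B=\{w:\varphi(|w|)\le\varphi(|\hat w|)\}$. For all $w\in B$ we therefore have
$$\langle\nu g-e,f_w\rangle\le\langle\nu g-e,\,f^*+e\rangle\le\nu\langle g,f^*\rangle+\delta\,(\nu\|g\|+1)\lesssim\delta .$$
Thus $\nu h_B(g)\le C\delta$ with $C$ independent of $C_2$, and $h_B(g)<\omega/2$ once $C_2$ is large. If $|\hat w|_{(s)}\ge t_s$ for some $s$, then $t_sB^s\subset B$ by (4), which is a contradiction. So (6) applies to $\hat w$ with $\beta=1$. ∎

### 4.4 Limitations

The random design results assume Gaussian features. For arbitrary kernels we control only the error at the design points, and Theorem 9(b) loses a square root in the squared error. We have not optimized the factor $\varepsilon^{-2}$, the logarithms or the constants. In particular, our results leave room for constant-factor gains of non-sparse MKL, and we report no experiments.

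Extending Theorem 8 beyond symmetric convex penalties appears difficult. A norm that is not symmetric can encode the support of a sparse target, and best subset selection is symmetric but not convex. Matching either would solve sparse regression for arbitrary covariances in polynomial time with nearly optimal sample size, for which no method is known (see Kelner et al., 2024).

## 5 Conclusion

We characterized the sample complexity of MKL for any norm and any correlation among Gaussian features. Under trace normalization, the advantage of non-sparse mixtures can be a power of the number of kernels, and we determined the largest such powers. Among all norms, $p=2$ has the smallest regret up to logarithms, which supports the proposal of Kloft et al. (2010).

The polynomial advantage, however, comes from the normalization. The trace of a kernel includes variance in a few shared directions, which are cheap to learn. When the kernels are scaled by the trace that remains, $\ell_1$-norm MKL matches all symmetric convex regularizers at constant accuracy, up to a polylogarithmic factor in the sample size. The scaling can be computed before any label is seen.

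## Appendix A. Switching from a Subspace to a Subset of Columns

The following proposition was used in Step 3 of the proof of Theorem 8. Its proof is a maximal-volume argument in the tradition of Goreinov and Tyrtyshnikov (2001).

**Proposition 10.** *Let $(x_j)$ be finitely many vectors, and let $U$ be a subspace of dimension at most $h$, where $h\ge1$. There is a set $S$ with $|S|\le2h$ such that*
$$\operatorname{dist}(x_j,\operatorname{span}\{x_i:i\in S\})\le2\operatorname{dist}(x_j,U)\qquad\text{for all }j.$$

**Proof.** If the vectors span at most $2h$ dimensions, take a basis among them. Otherwise fix $\tau>0$ and put $\bar x_j=x_j/(\operatorname{dist}(x_j,U)+\tau)$. Choose $S$ of size $2h$ maximizing the volume spanned by $(\bar x_i)_{i\in S}$.

Let $\bar x_j$ lie outside their span, and let $G$ be the Gram matrix of $(\bar x_i)_{i\in S\cup\{j\}}$. Denote by $d_i$ the distance of $\bar x_i$ from the span of the other $2h$ of these vectors. Then $(G^{-1})_{ii}=d_i^{-2}$, and maximality of the volume gives $d_j\le d_i$ for all $i$.

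Each $\bar x_i$ is within distance $1$ of $U$. By the Eckart–Young theorem, the $h+1$ smallest eigenvalues of $G$ sum to at most $2h+1$. Cauchy–Schwarz then yields
$$(2h+1)\,d_j^{-2}\ge\operatorname{tr}G^{-1}\ge\frac{(h+1)^2}{2h+1},$$
so $d_j\le2$. Finally, let $\tau\to0$ along a sequence on which $S$ is constant. ∎
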